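# Delayed synchronization of oscillating multi-agent systems over connected sets of graphs with unknown communication delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a directed spanning tree, followers can reproduce the motion of the root up to constant lags, whatever the constant communication delays are. This paper determines the compact, path-connected sets of rooted weighted graphs on which one protocol can do the same. The agents are linear, stabilizable, detectable and neutrally stable, with highest undamped frequency $2\pi/T>0$. They measure their own outputs and may exchange arbitrary messages. Protocols are finite-dimensional, time-invariant and locally Lipschitz. They must converge from all initial conditions, with an ultimate bound on the states that depends only on the motion of the root.

Suppose that the delays range over $[0,D]$ with $D\ge T$. A linear protocol exists if and only if the links common to all graphs contain a directed spanning tree from the root. A nonlinear protocol exists if and only if each follower is joined to the root, ignoring directions, by links that lie upstream of that follower in every graph. In particular, no such protocol covers a continuous transition between two different trees. For the handover of one agent between two parents, the exact delay margin is $T/L$, where $L$ is the length of the cycle formed by the two routes, and it is zero for linear protocols. The results extend to output synchronization of heterogeneous agents.

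## 1 Introduction

A multi-agent system (MAS) synchronizes when its agents approach a common trajectory using only information from their neighbors. The effect of communication delays depends on that trajectory. Agreement on a constant can survive unknown delays (see e.g. [2]). Agreement on a periodic trajectory is fragile: Barkai and Morărescu [3] showed that arbitrarily small transmission delays destroy it in standard linear diffusive schemes. It can be recovered from timing information, such as the growing counters broadcast in [4].

Delayed synchronization [5] asks only that the agents follow the same trajectory with time lags. Liu, Saberi, Stoorvogel and Li [1] achieved it for nonconstant trajectories and arbitrary unknown constant delays, when the graph is a directed spanning tree. Their *delay-free transformation* shifts the time of each agent by its accumulated delay from the root. Such shifts were studied for general networks in [6]. Scale-free discrete-time designs, which need no bounds on the weights, were later given in [7], again for trees.

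A tree has no spare link. Moreover, the sets of graphs in [1, 7] are disconnected: one tree cannot be deformed into another without leaving the set. This leaves open what happens between trees, when one link fades and another takes over. We therefore ask: *for which connected sets of weighted graphs can one protocol make every follower a time-shifted copy of the root?* We leave the lags free, so the goal itself imposes no condition on the delays around cycles. To our knowledge this question has not been considered.

We answer it for neutrally stable agents with an undamped oscillation. The protocols are locally Lipschitz and time-invariant, and must give global convergence with a uniform ultimate bound. There are three contributions.

- We find a topological obstruction that applies to every such protocol when the delays may be as long as one period. The winding numbers of a follower's phase with respect to the link delays form an integer flow, and this flow cannot use a link that is missing from some graph of the set. If no such flow exists, then for some weights and delays there is a periodic solution in which the follower loses the oscillation of the root.
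- For that range of delays we give necessary and sufficient conditions on the set of graphs, for linear and for nonlinear protocols. The two conditions differ, because a nonlinear protocol can use a reliable link *against* its direction.
- We compute the exact delay margin for handing one agent over from one parent to another.

The proofs draw on several earlier ideas. Additivity of winding numbers on a torus underlies the nonexistence of continuous means on the circle [8, 9]. Related obstructions are known for attitude stabilization [10] and for arbiters [11]. Our winding number for nonunique periodic solutions is a form of Dold's fixed point transfer [12]. Cancelling unknown phases by round trips is familiar from distributed beamforming [13], and reference generators with local tracking are standard [14].

Our designs use more information than the homogeneous design of [1]. Agents measure their own outputs and exchange protocol variables, and the protocol depends on the set of graphs. The order of the nonlinear design may grow exponentially with the number of agents. The impossibility results hold even with all these resources. They do not cover discontinuous or time-varying protocols, or almost global convergence.

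**Notations and definitions.** We write $\imath=\sqrt{-1}$, $v^*$ for the conjugate transpose, and $\|\cdot\|$ for the Euclidean norm of a vector.

A *weighted graph* on $\{1,\dots,N\}$ is a matrix $a=[a_{ij}]$ with $a_{ij}\ge0$ and $a_{ii}=0$. The *link* $e=(j\to i)$ has tail $j$, head $i$, weight $a_e=a_{ij}$ and delay $\tau_e=\tau_{ij}$. It is *present* if $a_e>0$.

A *walk* is a possibly empty sequence of links in which the head of each link is the tail of the next. A *directed path* is a walk without repeated nodes. For a walk $w$ we put $a_w=\prod_{e\in w}a_e$ and $\tau_w=\sum_{e\in w}\tau_e$, counting multiplicities. A walk is *in* $a$ if $a_w>0$. Directed spanning trees are always rooted at node 1.

For a set of nodes $\mathcal C$, the links leaving $\mathcal C$ form $\mathrm{out}(\mathcal C)$ and the links entering it form $\mathrm{in}(\mathcal C)$.

## 2 Problem formulation

Consider $N\ge2$ identical agents

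$$\dot x_i=Ax_i+Bu_i,\qquad y_i=Cx_i. \tag{1}$$

Agent 1 is the *root* and has $u_1=0$. The others are *followers*.

**Assumption 1.**

- $(A,B)$ is stabilizable and $(C,A)$ is detectable.
- The eigenvalues of $A$ lie in the closed left half plane, and those on the imaginary axis are semisimple.
- $A$ has a nonzero imaginary eigenvalue.

Let $\omega>0$ be the largest number for which $\imath\omega$ is an eigenvalue of $A$. Put $T=2\pi/\omega$ and $\mathbb T=\mathbb R/T\mathbb Z$.

Each agent broadcasts a vector $\xi_i$. Agent $i$ receives $\zeta_i=(\zeta_{ij})_{j\ne i}$, where

$$\zeta_{ij}(t)=a_{ij}\,[\xi_i(t)-\xi_j(t-\tau_{ij})]. \tag{2}$$

The weights and delays are constant and unknown. A *protocol* has the form

$$\dot\chi_i=f_i(\chi_i,y_i,\zeta_i),\qquad u_i=g_i(\chi_i,y_i,\zeta_i),\qquad \xi_i=m_i(\chi_i,y_i). \tag{3}$$

Here $\chi_i$ and $\xi_i$ range over Euclidean spaces of any finite dimension, the maps are locally Lipschitz, and $g_1=0$. The protocol is *linear* if all these maps are linear. The homogeneous protocols of [1] are the case in which $\xi_i=y_i$ and only $\sum_j\zeta_{ij}$ is used.

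**Definition 1.** A set $\mathbb G$ of weighted graphs is *admissible* if it is compact and path-connected, and each of its graphs contains a directed spanning tree. We write $\mathcal E$ for the links present in at least one graph of $\mathbb G$. A link is *permanent* if it is present in every graph of $\mathbb G$.

**Definition 2.** A link is *upstream of $i$* in the graph $a$ if it is present and there is a directed path in $a$, possibly empty, from its head to $i$. Let $\mathcal E_i$ be the set of links that are upstream of $i$ in every graph of $\mathbb G$. Follower $i$ is *anchored* if it is joined to agent 1 by links of $\mathcal E_i$, each traversed in either direction.

**Remark 1.** All links of $\mathcal E_i$ are permanent. If the permanent links contain a directed spanning tree, every follower is anchored. Example 1 shows that the converse fails.

**Problem 1.** Let $\mathbb G$ be admissible and $0<D\le\infty$. The *delayed state synchronization problem* is to find a protocol (3) with the following properties, for every $a\in\mathbb G$, all finite delays $0\le\tau_e\le D$, and all continuous initial histories.

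- **(P1)** There are real numbers $\theta_i$ such that $x_i(t)-x_1(t-\theta_i)\to0$ for $i=2,\dots,N$.
- **(P2)** The solution exists for all $t\ge0$, and $\limsup_{t\to\infty}\|(x(t),\chi(t))\|\le R$, where $R$ depends only on $x_1(0)$.

**Problem 2.** Solve Problem 1 with a linear protocol.

The lags $\theta_i$ may depend on the graph, the delays and the initial history. On a tree, with $\theta_i$ the accumulated delay, (P1) is the objective of [1]. Property (P2) is a robust form of internal stability. Remark 3 shows its role.

## 3 Delayed state synchronization for homogeneous MAS

We first derive the obstruction. We then treat nonlinear protocols, linear protocols, and handover with short delays.

### 3.1 An obstruction for all protocols

Fix a follower $i$ and a vector $v\neq0$ with $Av=\imath\omega v$. Detectability gives $Cv\ne0$. Let the root move as

$$x_1(t)=\mathrm{Re}(ve^{\imath\omega t}),\qquad t\in\mathbb R. \tag{4}$$

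Collect the remaining states in $X=(X_1,\dots,X_N)$, where $X_1=\chi_1$ and $X_j=(x_j,\chi_j)$ for $j\ge2$. Let $\mathcal X$ be the space of continuous $T$-periodic functions $X$, with norm $\|X\|=\max_j\max_t\|X_j(t)\|$. On $\mathcal X$ define

$$h(X)=\frac1T\int_0^T(Cv)^*y_i(t)\,e^{-\imath\omega t}\,dt .$$

A $T$-periodic solution that satisfies (P1) has $y_i(t)=y_1(t-\theta_i)$, and therefore

$$h(X)=\tfrac12\|Cv\|^2e^{-\imath\omega\theta_i}\neq0. \tag{5}$$

We call a $T$-periodic solution with $h(X)=0$ a *blackout* of agent $i$. By (5), a blackout violates (P1).

On $\mathcal X$ the delays matter only modulo $T$. The closed loop thus reads $\dot X=\Phi_\kappa(X)$, where $\kappa=(a,\tau)$ ranges over the compact set $\mathcal K=\mathbb G\times\mathbb T^{\mathcal E}$. Its $T$-periodic solutions are the fixed points of

$$\mathcal F_\kappa(X)(t)=\int_0^\infty e^{-s}\,[X+\Phi_\kappa(X)](t-s)\,ds .$$

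The map $(\kappa,X)\mapsto\mathcal F_\kappa(X)$ is continuous. By the Arzelà–Ascoli theorem it takes bounded sets to relatively compact sets.

The delay-free transformation of [1] becomes a symmetry of this family (cf. [6]). For $\sigma\in\mathbb R^N$ with $\sigma_1=0$, put

$$(S_\sigma X)_j(t)=X_j(t-\sigma_j),\qquad(\partial\sigma)_{j\to l}=\sigma_l-\sigma_j .$$

Then $S_\sigma$ is a linear isometry, and substitution in (2) gives

$$\mathcal F_{a,\tau+\partial\sigma}\,S_\sigma=S_\sigma\,\mathcal F_{a,\tau},\qquad h(S_\sigma X)=e^{-\imath\omega\sigma_i}h(X). \tag{6}$$

Call the delay bound $D$ *covering* if every $\tau\in\mathbb T^{\mathcal E}$ equals $\tau'+\partial\sigma$ modulo $T$, for some such $\sigma$ and some delays $0\le\tau'_e\le D$. Every $D\ge T$ is covering.

We use two classical results. Consider a $T$-periodic, locally Lipschitz ordinary differential equation whose solutions exist for all positive times. Let $U$ be its period map, and let $\mathcal F$ be the operator above.

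- **Relatedness principle** [15]. If the $T$-periodic solutions form a bounded set, then the Leray–Schauder degree of $I-\mathcal F$ on large balls equals, up to sign, the Brouwer degree of $I-U$ on large balls.
- **Mod $p$ theorem** [15, 16]. If $p$ is prime and the fixed points of $U^p$ form a bounded set, then the degrees of $I-U$ and $I-U^p$ on large balls are congruent modulo $p$.

**Lemma 1.** *Let $D$ be covering, and let (P2) hold, with bound $R$ for the root motion (4). For every $\kappa\in\mathcal K$, the fixed points of $\mathcal F_\kappa$ satisfy $\|X\|\le R$, and $I-\mathcal F_\kappa$ has degree $\pm1$ on the ball $\|X\|<R+1$.*

*Proof.* For delays at most $D$, the bound follows from (P2) and periodicity. By (6) it extends to all of $\mathcal K$. By homotopy invariance it suffices to compute the degree at $\tau=0$, where the closed loop is an ordinary differential equation with period map $U$.

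Let $O$ be the open ball of radius $R+1$ in its state space. Every orbit of $U$ eventually stays in $O$. By compactness there is $k_0$ such that each point of $\bar O$ is mapped into $O$ by some $U^k$ with $1\le k\le k_0$. The compact set $O'=\bigcup_{k=0}^{k_0}U^k(\bar O)$ is therefore forward invariant. By compactness again, every compact set is mapped into $O'$ by all sufficiently high iterates of $U$.

Take a closed ball with $O'$ in its interior. It contains all periodic points of $U$. For every large prime $p$, the map $U^p$ sends this ball into its interior, so $I-U^p$ has degree 1. The degree of $I-U$ is then congruent to 1 modulo all large primes, and hence equals 1. The relatedness principle completes the proof. ∎

The next lemma is the main step. It assumes neither uniqueness nor stability of periodic solutions.

**Lemma 2.** *Let $D$ be covering and let (P2) hold. Suppose that agent $i$ has no blackout for any $a\in\mathbb G$ and any delays at most $D$. Then there are integers $\nu_e$, $e\in\mathcal E$, such that*

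1. *$\nu_e=0$ for $e\notin\mathcal E_i$;*
2. *for every set of nodes $\mathcal C$ with $1\in\mathcal C$ and $i\notin\mathcal C$,*

$$\sum_{e\in\mathrm{out}(\mathcal C)}\nu_e-\sum_{e\in\mathrm{in}(\mathcal C)}\nu_e=\pm1. \tag{7}$$

*Proof.* **Step 1) Reduction to finite dimension.** By (6), $h$ is nonzero at all fixed points of all $\mathcal F_\kappa$. Hence there is $\delta>0$ such that, for $\kappa\in\mathcal K$ and $\|X\|\le R+1$,

$$\|X-\mathcal F_\kappa X\|\le2\delta\quad\Longrightarrow\quad\|X\|<R+1\ \text{ and }\ h(X)\ne0 .$$

Otherwise, by compactness, a sequence of counterexamples would accumulate at a fixed point with $\|X\|=R+1$ or $h(X)=0$.

Let $P$ be a Fejér summation operator, acting componentwise, of such high order that $\|(I-P)\mathcal F_\kappa X\|\le\delta$ for all these $\kappa$ and $X$. Its range $V$ is a finite-dimensional space of trigonometric polynomials, and $P$ commutes with every $S_\sigma$. Put

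$$\Omega=\{X\in V:\|X\|<R+1\},\qquad G_\kappa=I-P\mathcal F_\kappa:\bar\Omega\to V .$$

The maps $G_\kappa$ satisfy the first identity in (6). They have Brouwer degree $\pm1$ on $\Omega$, by Lemma 1 and the definition of the Leray–Schauder degree. For $X\in\bar\Omega$,

$$\|G_\kappa(X)\|\le\delta\quad\Longrightarrow\quad X\in\Omega^\circ:=\{X\in\Omega:h(X)\neq0\}. \tag{8}$$

**Step 2) The index of a loop.** Let $\gamma:\mathbb T\to\mathcal K$ be a continuous loop. Choose a continuous map $\tilde G:\mathbb T\times\bar\Omega\to V$ with $\|\tilde G(s,X)-G_{\gamma(s)}(X)\|\le\delta$, and consider

$$\Gamma:\mathbb T\times\Omega^\circ\to\mathbb S^1\times V,\qquad\Gamma(s,X)=\Big(\frac{h(X)}{|h(X)|},\ \tilde G(s,X)\Big).$$

This is a map between oriented manifolds of equal dimension. By (8), the preimage of the connected set $\mathbb S^1\times\{0\}$ is compact. The degree of $\Gamma$ over $(\lambda,0)$ is therefore defined and is the same for all $\lambda\in\mathbb S^1$ [17, VIII.4]. Denote it by $\nu(\gamma)$.

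The allowed maps $\tilde G$ form a convex set, and (8) holds on all of $\mathcal K$. By homotopy invariance, $\nu(\gamma)$ is independent of $\tilde G$ and depends only on the free homotopy class of $\gamma$.

We claim that $\nu$ is additive on loops based at $\kappa_0=(a,0)$. By the theorems of Weierstrass and Sard, there is a polynomial map $\hat G$, within $\delta$ of $G_{\kappa_0}$ on $\bar\Omega$, that has 0 as a regular value. It has finitely many zeros in $\bar\Omega$, all in $\Omega^\circ$. Take $\tilde G=G_{\gamma(s)}+\hat G-G_{\kappa_0}$, and choose $\lambda$ different from the values of $h/|h|$ at these zeros. Then $(\lambda,0)$ has no preimage over the base point. The degree for a concatenation of two loops thus splits into the degrees for its two parts, which proves the claim.

Let $\nu_e$ be the index of the loop on which $\tau_e=s$, the other delays vanish, and $a$ is fixed. It does not depend on $a$, since $\mathbb G$ is path-connected. By additivity,

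$$\nu\big(s\mapsto(a,sb)\big)=\sum_eb_e\nu_e\qquad\text{for all }b\in\mathbb Z^{\mathcal E}. \tag{9}$$

**Step 3) Proof of statement 1.** Choose $a\in\mathbb G$ in which $e$ is not upstream of $i$. Split $X=(X',X'')$, where $X'$ collects agent $i$ and all agents with a directed path to $i$ in $a$. Then $\Omega=\Omega'\times\Omega''$, and $h$ depends only on $X'$.

Every present link that enters an agent of this group comes from the group and is upstream of $i$, so it differs from $e$. Along the loop defining $\nu_e$, the first block of $G_{\gamma(s)}$ is therefore a function of $X'$ alone, independent of $s$.

Replace this block by a polynomial map within $\delta$ that has finitely many zeros in $\bar\Omega'$, and keep the second block. On the zero set of the resulting $\tilde G$, the function $h/|h|$ takes finitely many values. Some point $(\lambda,0)$ then has no preimage, so $\nu_e=0$.

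**Step 4) Proof of statement 2.** Let $\sigma(s)$ equal $0$ on $\mathcal C$ and $s$ outside $\mathcal C$, and write $S_s=S_{\sigma(s)}$. By (9), the index of the loop $\gamma(s)=(a,\partial\sigma(s))$ is the left side of (7).

By (6) we may take $\tilde G(s,X)=S_s\hat G(S_{-s}X)$, with $\hat G$ as in Step 2. The determinant of $S_s$ on $V$ is positive by continuity, so the substitution $X=S_sY$ preserves orientation. It turns $\Gamma$ into

$$(s,Y)\mapsto\Big(e^{-\imath\omega s}\frac{h(Y)}{|h(Y)|},\ S_s\hat G(Y)\Big).$$

Each zero $Y$ of $\hat G$ in $\Omega$ gives exactly one preimage of $(\lambda,0)$. There the second component has zero derivative in $s$, so the Jacobian is block triangular, with determinant

$$-\omega\,\det S_s\,\det\hat G'(Y).$$

Summing the signs gives $\nu(\gamma)=-\deg(\hat G,\Omega,0)=\pm1$. ∎

**Theorem 1.** *Let Assumption 1 hold, let $\mathbb G$ be admissible, and let $D$ be covering, for example $D\ge T$. Suppose that follower $i$ is not anchored. Then every protocol (3) satisfying (P2) has a blackout of agent $i$, for some $a\in\mathbb G$ and some delays at most $D$. In particular, Problem 1 is not solvable.*

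*Proof.* Let $\mathcal C$ consist of agent 1 and all agents joined to it by links of $\mathcal E_i$, ignoring directions. Then $i\notin\mathcal C$, and no link of $\mathcal E_i$ enters or leaves $\mathcal C$. If there were no blackout, Lemma 2 would give $0=\pm1$. ∎

**Corollary 1.** *Let Assumption 1 hold, let $\mathbb G$ be admissible, and let $D\ge T$. Problem 1 is not solvable if no link is permanent. Nor is it solvable if two members of $\mathbb G$ are directed spanning trees with different sets of links.*

*Proof.* In the first case every $\mathcal E_i$ is empty. In the second, take an agent $i$ with different parents in the two trees. In a tree, the links upstream of $i$ form the path from the root to $i$. Hence no link of $\mathcal E_i$ touches $i$. ∎

Thus the disconnectedness of the set of graphs in [1] cannot be avoided. No path of graphs joining two different trees can be added to it, even if the intermediate graphs are complete.

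**Remark 2.** The proof of Theorem 1 is unchanged if the maps in (3) also depend continuously on $a$. Knowing the weights therefore does not help. For a linear protocol satisfying (P2), the blackout attracts every solution with root motion (4). Indeed, the difference of two such solutions solves the closed loop with $x_1\equiv0$, and so tends to zero by (P2) and scaling. For a nonlinear protocol we make no claim about its stability.

### 3.2 Nonlinear protocols

Let $\imath\omega_1,\dots,\imath\omega_{n_0}$ be the eigenvalues of $A$ on the imaginary axis, with multiplicity. Write the associated spectral projection as $\sum_kv_k\varphi_k$, with right eigenvectors $v_k$ and left eigenvectors $\varphi_k$. For $t\in\mathbb R$ put

$$r_k(t)=e^{\imath\omega_kt}\varphi_kx_1(0),\qquad x_s(t)=\sum_kv_kr_k(t).$$

Then $x_s$ is a real bounded solution of $\dot x_s=Ax_s$, and $x_1-x_s\to0$.

All designs in Section 3 share a local part. Choose $K$ and $F$ such that $A+KC$ and $A+BF$ are Hurwitz stable, and set

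$$\begin{aligned}\dot{\hat x}_i&=A\hat x_i+Bu_i+K(C\hat x_i-y_i),&&i\ge1,\\ u_i&=F\Big(\hat x_i-\mathrm{Re}\sum_kv_k\hat r_{ik}\Big),&&i\ge2.\end{aligned} \tag{10}$$

The root uses $\hat r_{1k}=\varphi_k\hat x_1$, so that $\hat r_{1k}-r_k\to0$. The references $\hat r_{ik}$ of the followers remain to be designed. Complex variables are implemented as pairs of real ones.

**Lemma 3.** *Suppose that $\hat r_{ik}(t)-r_k(t-\theta_i)\to0$ for all $k$, with $\theta_i$ independent of $k$. Then $x_i(t)-x_s(t-\theta_i)\to0$ and $\hat x_i-x_i\to0$.*

*Proof.* The observer error has state matrix $A+KC$. The error $\epsilon=x_i-x_s(\cdot-\theta_i)$ satisfies $\dot\epsilon=(A+BF)\epsilon+o(1)$. ∎

Suppose that follower $i$ is anchored. Fix distinct nodes $1=j_0,j_1,\dots,j_d=i$ and links $e_l\in\mathcal E_i$ joining $j_{l-1}$ and $j_l$. Put $s_l=1$ if $e_l=(j_{l-1}\to j_l)$, and $s_l=-1$ otherwise. We will produce the lag

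$$\theta_i=\sum_{l=1}^ds_l\tau_{e_l}. \tag{11}$$

Let $\mathcal W_i$ be the set of walks from 1 to $i$ that use at most $2N-1$ links of $\mathcal E$, counted with multiplicity. Let $\Sigma_i$ be the set of tuples $(w_0,w_1,w_1',\dots,w_d,w_d')$ of walks in $\mathcal W_i$ for which

$$\tau_{w_0}+\sum_{l=1}^d(\tau_{w_l}-\tau_{w_l'})=\theta_i \tag{12}$$

holds identically in the delays.

**Lemma 4.** *For each $a\in\mathbb G$, some tuple of $\Sigma_i$ consists of walks in $a$.*

*Proof.* Choose directed paths $p_l$ in $a$ from 1 to $j_l$, with $p_0$ empty. Since $e_l\in\mathcal E_i$, the link $e_l$ is present and there is a directed path $q_l$ in $a$ from its head to $i$. Put $w_0=p_d$ and

$$(w_l,w_l')=\begin{cases}(p_{l-1}e_lq_l,\ p_lq_l),&s_l=1,\\(p_{l-1}q_l,\ p_le_lq_l),&s_l=-1.\end{cases}$$

In both cases $\tau_{w_l}-\tau_{w'_l}=\tau_{p_{l-1}}-\tau_{p_l}+s_l\tau_{e_l}$. The sum over $l$ telescopes to give (12). ∎

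**Protocol design.** For each walk $w$ in $\mathcal E$ that starts at 1 and has at most $2N-1$ links, the agent at its end holds variables $\alpha_w\in\mathbb R$ and $c_{wk}\in\mathbb C$. For the empty walk these are $\alpha_w=1$ and $c_{wk}=\hat r_{1k}$. For $w=w'e$ they obey

$$\begin{aligned}\dot\alpha_w(t)&=-\alpha_w(t)+a_e\,\alpha_{w'}(t-\tau_e),\\ \dot c_{wk}(t)&=(\imath\omega_k-1)\,c_{wk}(t)+a_e\,c_{w'k}(t-\tau_e).\end{aligned} \tag{13}$$

The messages have one coordinate for each variable. Its holder writes the variable there, and all other agents write zero. The delayed terms in (13) are then coordinates of $-\zeta_{ij}$.

For $c\in\mathbb C^{\mathcal W_i}$ define

$$\Psi_i(c)=\frac1{\|c\|^{2d}}\sum_{\Sigma_i}c_{w_0}\prod_{l=1}^dc_{w_l}\,\overline{c_{w'_l}},\qquad\Psi_i(0)=0 .$$

This function is positively homogeneous of degree one and smooth away from the origin, so it is globally Lipschitz. By Lemma 4 and compactness,

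$$\varepsilon_i=\min_{a\in\mathbb G}\Psi_i\big((a_w)_{w\in\mathcal W_i}\big)>0 .$$

Follower $i$ uses the references

$$\hat r_{ik}=\frac{\Psi_i\big((c_{wk})_{w\in\mathcal W_i}\big)}{\max\big\{\Psi_i\big((\alpha_w)_{w\in\mathcal W_i}\big),\ \varepsilon_i\big\}}. \tag{14}$$

**Theorem 2.** *Let Assumption 1 hold, let $\mathbb G$ be admissible, and let $T\le D\le\infty$. Problem 1 is solvable if and only if every follower is anchored. In that case the protocol (10), (13), (14) solves it for all delays, with lags (11).*

*Proof.* Necessity is Theorem 1.

For sufficiency, let $\epsilon_w(t)=c_{wk}(t)-a_wr_k(t-\tau_w)$. For $w=w'e$,

$$\dot\epsilon_w(t)=(\imath\omega_k-1)\epsilon_w(t)+a_e\epsilon_{w'}(t-\tau_e).$$

Induction on the length of $w$, and the same argument for $\alpha_w$, give

$$\alpha_w(t)\to a_w,\qquad c_{wk}(t)-a_wr_k(t-\tau_w)\to0. \tag{15}$$

Since $r_k(t-\tau_w)=e^{-\imath\omega_k\tau_w}r_k(t)$, identity (12) gives all terms in the sum defining $\Psi_i$ the same phase. Therefore

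$$\Psi_i\big((a_wr_k(t-\tau_w))_w\big)=\Psi_i\big((a_w)_w\big)\,r_k(t-\theta_i).$$

This also holds when $r_k\equiv0$. By (15) and Lipschitz continuity, $\hat r_{ik}(t)-r_k(t-\theta_i)\to0$. Lemma 3 now gives (P1).

The closed loop is a cascade of linear systems and locally Lipschitz static maps, so its solutions exist for all $t\ge0$. The asymptotic expressions in (15) and Lemma 3 are bounded in terms of $\mathbb G$ and $x_1(0)$ alone. This gives (P2). ∎

### 3.3 Linear protocols

The decoder (14) uses complex conjugation to traverse links backwards. A linear protocol cannot do this, because its winding numbers are nonnegative.

**Protocol design.** Suppose that the permanent links contain a directed spanning tree. We apply the idea of [1] to that tree. Agents broadcast their references, and a follower $i$ with parent $j$ uses

$$\dot{\hat r}_{ik}(t)=\imath\omega_k\hat r_{ik}(t)-a_{ij}\big[\hat r_{ik}(t)-\hat r_{jk}(t-\tau_{ij})\big]. \tag{16}$$

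**Theorem 3.** *Let Assumption 1 hold, let $\mathbb G$ be admissible, and let $T\le D\le\infty$. Problem 2 is solvable if and only if the permanent links contain a directed spanning tree. In that case the protocol (10), (16) solves it for all delays.*

*Proof.* **Sufficiency.** Put $\theta_1=0$ and $\theta_i=\theta_j+\tau_{ij}$ along the tree. The errors $\epsilon_i=\hat r_{ik}-r_k(\cdot-\theta_i)$ satisfy

$$\dot\epsilon_i(t)=(\imath\omega_k-a_{ij})\epsilon_i(t)+a_{ij}\epsilon_j(t-\tau_{ij}),\qquad a_{ij}>0.$$

They tend to zero by induction along the tree. Together with Lemma 3, this gives (P1) and (P2).

**Necessity.** A linear closed loop has the form

$$\dot X(t)=M_0(a)X(t)+E_0(a)x_1(t)+\sum_ea_e\big[M_eX(t-\tau_e)+E_ex_1(t-\tau_e)\big],$$

with $M_0$ and $E_0$ continuous in $a$. Put

$$\mathcal M(\eta,a,z)=\imath\eta I-M_0(a)-\sum_ea_ez_eM_e .$$

This matrix is nonsingular whenever $\eta\ge\omega$ and all $|z_e|=1$. Indeed, we can then write $z_e=e^{-\imath\eta\tau_e}$ with $\tau_e\in[0,T]$. A singular matrix would give sinusoidal solutions of arbitrary amplitude with $x_1\equiv0$, contrary to (P2).

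The root motion (4) therefore has a unique sinusoidal response $X=\mathrm{Re}(\hat Xe^{\imath\omega t})$, where

$$\hat X=\mathcal M(\omega,a,z)^{-1}\Big(E_0(a)+\sum_ea_ez_eE_e\Big)v,\qquad z_e=e^{-\imath\omega\tau_e}.$$

The number $H(a,z)=h(X)$ is a complex-linear function of $\hat X$. It is continuous in $(a,z)$, and nonzero by (5).

Let $n_e$ be the winding number of $H$ as $z_e$ traverses the unit circle counterclockwise. By connectedness, $n_e$ does not depend on $a$ or on the other variables. If $e$ is not permanent, choosing $a$ with $a_e=0$ shows that $n_e=0$.

Next we show $n_e\ge0$, by an argument familiar from delay-independent stability [18]. Fix $a$ and set the other variables to 1. The polynomial $z_e\mapsto\det\mathcal M(\eta,a,z)$ has no zero on the unit circle for $\eta\ge\omega$. Its number of zeros in the unit disc is thus constant for $\eta\ge\omega$, and this number is zero for large $\eta$. Hence $H$ is holomorphic in $z_e$ on a neighborhood of the closed disc, and the argument principle gives $n_e\ge0$.

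Let $\mathcal C$ be the set of agents reachable from 1 along permanent links, including agent 1. Suppose that it omits some follower, and take this follower as $i$. Shift all agents outside $\mathcal C$ by $s$, and put $\lambda=e^{-\imath\omega s}$. By (6), multiplying $z_e$ by $\lambda$ on $\mathrm{out}(\mathcal C)$ and by $\lambda^{-1}$ on $\mathrm{in}(\mathcal C)$ multiplies $H$ by $\lambda$. Thus

$$1=\sum_{e\in\mathrm{out}(\mathcal C)}n_e-\sum_{e\in\mathrm{in}(\mathcal C)}n_e .$$

No link of $\mathrm{out}(\mathcal C)$ is permanent, so the right side is at most 0. This is a contradiction. ∎

### 3.4 Handover between two parents

Let $a^0$ and $a^1$ be weighted directed spanning trees whose sets of links differ only in the parent of agent $i$. Consider the admissible set

$$\mathbb G=\{(1-s)a^0+sa^1:0\le s\le1\}. \tag{17}$$

Let $p_0$ and $p_1$ be the paths from 1 to $i$ in the two trees. Let $L$ be the number of links that lie on exactly one of them. As the delays range over $[0,D]$, the difference $\Delta=\tau_{p_1}-\tau_{p_0}$ ranges over an interval $J$ of length $LD$.

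**Protocol design.** Assume $LD<T$. Every follower other than $i$ has the same parent in both trees and uses (16). The filters (13) run along $p_0$ and $p_1$. For each mode $k$, they provide agent $i$ with

$$\alpha=(\alpha_0,\alpha_1):=(\alpha_{p_0},\alpha_{p_1}),\qquad c=(c_0,c_1):=(c_{p_0k},c_{p_1k}).$$

The possible limits of $\alpha$ form the compact set $\mathcal A=\{(a_{p_0},a_{p_1}):a\in\mathbb G\}$, which excludes the origin. Choose a Lipschitz function $\mu:\mathcal A\to[0,1]$ that equals 0 where $\alpha_1\le\alpha_0/2$ and equals 1 where $\alpha_0\le\alpha_1/2$. On the compact set

$$Z_k=\big\{(\alpha,c):\ \alpha\in\mathcal A,\ \ c=\rho\,(\alpha_0,\ \alpha_1e^{-\imath\omega_k\Delta}),\ \ \rho\in\mathbb C,\ \ \Delta\in J,\ \ \|c\|=1\big\}$$

define $\psi_k(\alpha,c)=\rho\,e^{-\imath\omega_k\mu(\alpha)\Delta}$.

We check that $\psi_k$ is well defined and Lipschitz. Since $|\omega_k|LD<2\pi$, there is a branch of the logarithm, holomorphic near the arc $\{e^{-\imath\omega_k\Delta}:\Delta\in J\}$, with $\log e^{-\imath\omega_k\Delta}=-\imath\omega_k\Delta$. On three relatively open sets that cover $Z_k$ we have

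$$\psi_k=\begin{cases}c_0/\alpha_0,&\alpha_1<\alpha_0/2,\\[2pt] c_1/\alpha_1,&\alpha_0<\alpha_1/2,\\[2pt] \dfrac{c_0}{\alpha_0}\exp\Big(\mu(\alpha)\log\dfrac{\alpha_0c_1}{\alpha_1c_0}\Big),&\alpha_0\alpha_1>0.\end{cases}$$

So $\psi_k$ is a locally Lipschitz function of $(\alpha,c)$ on a compact set, and is therefore Lipschitz. Extend it to a bounded Lipschitz function on $\mathbb R^2\times\mathbb C^2$. Agent $i$ uses and broadcasts

$$\hat r_{ik}=\|c\|\,\psi_k(\alpha,c/\|c\|), \tag{18}$$

with value 0 at $c=0$. This is a locally Lipschitz function of $(\alpha,c)$.

**Theorem 4.** *Let Assumption 1 hold and let $\mathbb G$ be given by (17). Problem 1 is solvable if and only if $D<T/L$. Problem 2 is not solvable for any $D>0$.*

*Proof.* **The case $LD<T$.** By (15), $\alpha$ tends to $(a_{p_0},a_{p_1})$, and $c$ approaches

$$r_k(t-\tau_{p_0})\,\big(a_{p_0},\ a_{p_1}e^{-\imath\omega_k\Delta}\big).$$

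At these values (18) equals $r_k(t-\theta_i)$, where $\theta_i=\tau_{p_0}+\mu(a_{p_0},a_{p_1})\Delta$ is independent of $k$. Properties (P1) and (P2) follow as in Theorems 2 and 3.

**The case $LD\ge T$.** We show that $D$ is covering. Given $\tau$, choose delays $0\le\tau'_e\le D$ with the same value of $\Delta$ modulo $T$. Let $\sigma_j$ be the sum of $\tau-\tau'$ along the path from 1 to $j$ in $a^0$. Then $\tau-\tau'-\partial\sigma$ vanishes on the links of $a^0$. Its value of $\Delta$ is zero modulo $T$, so it also vanishes modulo $T$ on the single remaining link. Agent $i$ is not anchored, by the proof of Corollary 1, and Theorem 1 applies.

**Linear protocols.** A directed path or simple directed cycle in $\mathcal E$ enters $i$ at most once, so it lies in one of the two trees. Hence $\mathcal E$ is acyclic, and $p_0,p_1$ are its only paths from 1 to $i$.

Suppose that a linear protocol solves the problem. After the agents are reordered, $\mathcal M(\omega,a,z)$ is block triangular with diagonal blocks independent of $z$. These blocks are nonsingular, by (P2) at $\tau=0$. Solving for $\hat X$ agent by agent gives

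$$H=b_0(a)e^{-\imath\omega\tau_{p_0}}+b_1(a)e^{-\imath\omega\tau_{p_1}},$$

where $b_0,b_1$ are continuous and $b_1(a^0)=b_0(a^1)=0$. By (5),

$$|b_0(a)+b_1(a)e^{-\imath\omega\Delta}|=\tfrac12\|Cv\|^2\qquad\text{for all }\Delta\in J .$$

Since $J$ has positive length, exactly one of $b_0(a)$ and $b_1(a)$ is zero. The nonempty closed sets $\{b_0=0\}$ and $\{b_1=0\}$ then partition the connected set $\mathbb G$, which is impossible. ∎

**Example 1.** Let $N=4$, with $a_{21}=a_{32}=1$, $a_{42}=1-s$ and $a_{43}=s$ for $s\in[0,1]$. Agent 4 is handed over from agent 2 to agent 3. Here $L=3$, so Problem 1 is solvable exactly when $D<T/3$.

Now add a return link $4\to2$ with $a_{24}=1$. The links $1\to2$ and $4\to2$ are upstream of agent 4 for every $s$, so all followers are anchored. By Theorem 2, Problem 1 becomes solvable for *all* delays, with $\theta_4=\tau_{21}-\tau_{24}$. A link pointing away from agent 4 has made the delay margin infinite. There is still no permanent link into agent 4, so by Theorem 3 no linear protocol works for $D\ge T$.

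**Remark 3.** Property (P2) cannot be dropped from the impossibility results. In (17), let $e_0,e_1$ be the last links of $p_0,p_1$. Let $\zeta^0,\zeta^1$ be the signals (2) on these links, with $\xi$ equal to the reference of mode $k$. Let the other followers use (16), and let agent $i$ use

$$\dot{\hat r}_{ik}=\imath\omega_k\hat r_{ik}-\zeta^0-\zeta^1-a_{e_0}\beta_k,\qquad\dot\beta_k=\imath\omega_k\beta_k+\zeta^0 .$$

The term $a_{e_0}\beta_k$ is available from (2) through a coordinate in which only agent $i$ writes. In the frame rotating at $\omega_k$, the characteristic polynomial is $\lambda^2+(a_{e_0}+a_{e_1})\lambda+a_{e_0}^2$.

This linear protocol achieves (P1) for all delays, with lag $\tau_{p_0}$ if $a_{e_0}>0$ and $\tau_{p_1}$ otherwise. However, for $a_{e_0}>0$,

$$|\beta_k(t)|\to\frac{a_{e_1}}{a_{e_0}}\,|1-e^{-\imath\omega_k\Delta}|\,|r_k| ,$$

which in general is unbounded as $e_0$ fades. By Theorem 1, any protocol (3) that avoids blackouts on (17) for all delays must violate (P2).

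## 4 Delayed output synchronization for heterogeneous MAS

Now consider agents

$$\dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i, \tag{19}$$

with outputs of equal dimension and $u_1=0$. The quantities $\omega$, $T$, $\omega_k$, $v_k$ and $r_k$ refer to $A_1$.

**Assumption 2.**

- $A_1$ satisfies the last two conditions of Assumption 1.
- Every $(C_i,A_i)$ is detectable, and $(A_i,B_i)$ is stabilizable for $i\ge2$.
- For $i\ge2$ and all $k$, the matrix $\begin{pmatrix}A_i-\imath\omega_kI&B_i\\C_i&0\end{pmatrix}$ has full row rank.

**Problem 3.** The *delayed output synchronization problem* is Problem 1 for the agents (19), with (P1) replaced by $y_i(t)-y_1(t-\theta_i)\to0$.

**Protocol design.** The rank condition provides vectors $\bar x_{ik}$ and $\bar u_{ik}$ with

$$\imath\omega_k\bar x_{ik}=A_i\bar x_{ik}+B_i\bar u_{ik},\qquad C_i\bar x_{ik}=C_1v_k .$$

Choose $K_i$ for all agents, and $F_i$ for the followers, such that $A_i+K_iC_i$ and $A_i+B_iF_i$ are Hurwitz stable. Generate the references $\hat r_{ik}$ as in Section 3, and replace (10) by

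$$\begin{aligned}\dot{\hat x}_i&=A_i\hat x_i+B_iu_i+K_i(C_i\hat x_i-y_i),&&i\ge1,\\u_i&=F_i\hat x_i+\mathrm{Re}\sum_k(\bar u_{ik}-F_i\bar x_{ik})\,\hat r_{ik},&&i\ge2.\end{aligned} \tag{20}$$

**Theorem 5.** *Let Assumption 2 hold and let $\mathbb G$ be admissible.*

1. *For $D\ge T$, Problem 3 is solvable if and only if every follower is anchored.*
2. *For $D\ge T$, it is solvable by a linear protocol if and only if the permanent links contain a directed spanning tree.*
3. *For the set (17), it is solvable if and only if $D<T/L$. It is not solvable by a linear protocol for any $D>0$.*

*Proof.* The necessity proofs of Section 3 never use that the agents are identical. They use (P1) only through (5), which involves only outputs. They therefore apply with $Cv$ replaced by $C_1v\ne0$.

For sufficiency, the reference generators of Section 3 give $\hat r_{ik}(t)-r_k(t-\theta_i)\to0$. Under (20), the error

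$$\epsilon_i(t)=x_i(t)-\mathrm{Re}\sum_k\bar x_{ik}r_k(t-\theta_i)$$

satisfies $\dot\epsilon_i=(A_i+B_iF_i)\epsilon_i+o(1)$, so it tends to zero. Hence $y_i(t)-C_1x_s(t-\theta_i)\to0$, which gives delayed output synchronization. The asymptotic expressions for all states are bounded in terms of $\mathbb G$ and $x_1(0)$, so (P2) holds. ∎
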